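# Self-Exciting PACE: Finite-Time Learning of Feedback Nash Equilibria in Linear Incomplete-Information Differential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear quadratic differential games with known dynamics, noise-free state observation and private costs. The convergence theorem for Peer-Aware Cost Estimation (PACE) assumes persistent excitation, a small learning rate and admissible initial policies. We remove all three assumptions for a variant that keeps the best-response policy of PACE, uses a convex loss, and adds an arbitrarily small shared random perturbation to its first predictions. We treat $N=2$ agents, or any number $N$ of agents with linearly independent input channels. The weights are positive definite, the input matrices have equal size and full column rank, and the system is jointly controllable.

From each nonzero initial state, almost surely, the best responses excite the state, and $N$ arbitrarily short observation windows determine all state and control weights up to scale and potential shaping. For every learning rate, the estimates become exact in this sense after finitely many steps. If the game has a stabilizing linear feedback Nash equilibrium, the agents play one exactly from then on, and the closed loop is exponentially stable. The shaping ambiguity is unavoidable, and it gives a counterexample to the parameter convergence claimed for PACE with unstructured weights.

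## 1. Introduction

General-sum differential games model agents that steer one system toward different objectives. In the linear quadratic (LQ) case, their feedback Nash equilibria solve coupled Riccati equations (Başar and Olsder, 1998). An agent who does not know its peers' costs cannot write these equations down. It has to infer the costs from peers who are themselves still learning.

Soltanian and Zhang (2025a) proposed PACE for this problem with two agents. The agents keep common cost estimates, predict each other's gains by solving the estimated game, and best respond to the predictions. Their Theorem 1 asserts exponential convergence to the true state weights, with stability and convergence to equilibrium. It assumes admissible initial policies, a sufficiently small learning rate and a persistently exciting state.

Two difficulties remain. First, the state is produced by the agents' own feedback, so excitation is a property of the algorithm that ought to be proved. Second, excitation alone does not identify the weights. Example 1 shows that the asserted parameter convergence fails for general symmetric weights.

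We address both difficulties with Self-Exciting PACE (SE-PACE). Each agent still applies its exact best response to a prediction at all times, and no probing signal is added to any input. The changes are a convex belief update and a small perturbation of the first $N$ predictions. Our results assume known dynamics, exact state observation, shared randomness and conditions (A1)–(A3) of Section 3.

**Contributions.** **(1) Excitation as a conclusion.** For every nonzero state and almost every choice of predictions, the best responses generate a trajectory that spans the state space on every time interval. **(2) Identification from $N$ windows.** Almost surely, $N$ windows determine both weights of every agent up to scale and potential shaping, whatever the state dimension. With unstructured weights, fewer windows never suffice for two agents unless they share a single scalar input channel. The same is true for $N\ge3$ in large state dimension. **(3) Global finite-time convergence.** For every initial estimate and learning rate, the agents almost surely reach an exact equilibrium in finite time, provided one exists. It need not be unique, isolated or attracting under best responses. With the largest learning rate, two agents play it from the third window on.

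## 2. Related Works

**Learning from a Learner.** Liu et al. (2016) showed the bias caused by treating a learning peer as an expert, for one-step costs. PACE models the peer's learning in infinite-horizon LQ games. Soltanian and Zhang (2025b) extend it to nonlinear finite-horizon games with observed actions. We take the common estimates, the equilibrium prediction and the policy update from PACE.

**Equilibrium Learning in LQ Games.** Iterative and data-driven Riccati schemes have local convergence guarantees (Nortmann et al., 2024). Policy gradient can avoid equilibria (Mazumdar et al., 2020), and Thömmes et al. (2026) give conditions for its local convergence and for loss of stability. Chu et al. (2026) prove almost sure convergence with injected exploration noise, assuming that the best-response map contracts globally toward the equilibrium. Their agents face noise and unknown dynamics, so neither result contains the other. In our information structure, existence is the only assumption needed on the equilibrium.

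**Inverse Optimal Control and Identifiability.** Nonuniqueness in inverse optimal control goes back to Kalman (1964). Zhang and Ringh (2023) characterize it for a single optimal gain, and Ng et al. (1999) introduced potential shaping. Inga et al. (2019) use the fact that equilibrium conditions are linear in the weights once the gains are known. Our loss rests on this fact. Town et al. (2022) learn an equivalent cost of a fixed expert under an informativity assumption. Cao et al. (2021) show that suitably different environments can identify a reward in entropy-regularized Markov decision processes. Here the differing environments are the agent's own predictions.

Randomized certainty equivalence is known in adaptive control (Faradonbeh et al., 2020). So is finite termination of proximal steps at a sharp minimum (Ferris, 1991). Our main technical results are Lemmas A.3–A.5, which show that perturbed predictions give excitation and identification after passing through the agents' private Riccati equations.

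## 3. Preliminaries

**Problem Statement.** Agents $k=1,\dots,N$, with $N\ge2$, control

$$\dot x=Ax+\sum_{k=1}^N B_ku_k,\qquad x(0)=x_0\in\mathbb R^n,\qquad B_k\in\mathbb R^{n\times m}.$$

Agent $k$ minimizes

$$J_k=\int_0^\infty\big(x^\top Q_kx+u_k^\top R_ku_k\big)\,dt .$$

All agents know $A$ and the $B_k$ and observe $x$. Agent $k$ knows its own weights $\theta_k=(Q_k,R_k)$ and sees no other agent's input. Write $B=[B_1,\dots,B_N]$ and $p=\operatorname{rank}B$, and let $B_{-k}$ be $B$ without block $k$. We assume:

- **(A1)** $(A,B)$ is controllable, and each $B_k$ has rank $m$.
- **(A2)** $Q_k\succ0$ and $R_k\succ0$ for every $k$.
- **(A3)** $N=2$ or $p=Nm$.

PACE assumes that each pair $(A,B_k)$ is controllable and that $R_k=I$ is known. Its problem statement allows semidefinite $Q_k$, while its estimator and proof use positive definite matrices. It does not state a rank condition on $B_k$.

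Scaling a cost changes no decision, so we normalize $\operatorname{tr}R_k=m$. Prior knowledge is a commonly known affine space $\Theta_k\ni\theta_k$ of symmetric pairs $(Q,R)$ with $\operatorname{tr}R=m$. It may contain all such pairs, which we call the *unstructured* case. Pairs carry the Frobenius norm.

**Best Responses.** A *prediction* of agent $k$ is a matrix $L\in\mathbb R^{(N-1)m\times n}$ of gains for its peers. Put

$$A_k(L)=A-B_{-k}L,\qquad S_k=B_kR_k^{-1}B_k^\top,\qquad \Omega_k=\{L:(A_k(L),B_k)\text{ is stabilizable}\}.$$

For $L\in\Omega_k$, the equation

$$A_k(L)^\top P+PA_k(L)-PS_kP+Q_k=0\tag{1}$$

has a unique positive definite solution $P_k(L)$. This solution is stabilizing, and the optimal control against $L$ is $u_k=-\beta_k(L)x$, where $\beta_k(L)=R_k^{-1}B_k^\top P_k(L)$. A stabilizing symmetric solution is unique even if the state weight is indefinite (Lancaster and Rodman, 1995). The derivative of (1) in $P$ is the Lyapunov operator of a Hurwitz matrix, so $\beta_k$ is real analytic on $\Omega_k$ by the implicit function theorem.

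**Nash Equilibrium.** A stacked gain $K=(K_1,\dots,K_N)$ is *stabilizing* if $A-BK$ is Hurwitz. It is an *equilibrium* if also $K_k=\beta_k(K_{-k})$ for all $k$. These are the stabilizing linear feedback Nash equilibria.

**Equivalent Costs.** Define the *shaping space*

$$\mathcal D=\{(A^\top\Delta+\Delta A,\,0):\ \Delta=\Delta^\top,\ \Delta B=0\},\qquad [\theta_k]=\Theta_k\cap(\theta_k+\mathcal D).$$

Adding an element of $\mathcal D$ to the weights adds $\frac{d}{dt}x^\top\Delta x$ to the running cost. This changes no best response to any prediction. Hence best responses can reveal at most the class $[\theta_k]$. If $p=n$, this class is the single point $\theta_k$.

## 4. SE-PACE for Incomplete-Information Linear Differential Games

Time is divided into windows $[(j-1)h,jh]$, $j=1,2,\dots$, of any length $h>0$. We describe first the policy within a window and then the belief update at its end.

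### SE-PACE: Policy Update

The agents share a stabilizing nominal prediction $\hat K^j$. The first one may be any stabilizing gain for $(A,B)$, so choosing it needs no knowledge of the costs. In window $j$, agent $k$ uses

$$L_k^j=\hat K^j_{-k}+\Xi_k^j,\qquad K_k^j=\beta_k(L_k^j),\qquad u_k=-K_k^jx.\tag{2}$$

The tuples $\Xi^j=(\Xi_1^j,\dots,\Xi_N^j)$, $j\le N$, are independent, and each has a joint Lebesgue density. Their supports may be arbitrarily small. They are drawn in advance and known to all agents. For $j>N$ we set $\Xi^j=0$. Without the perturbation, (2) is the policy update of PACE.

### SE-PACE: Belief Update

**Definition 1.** A window is *exciting* if $\int xx^\top dt\succ0$ over that window.

The closed-loop matrix in window $j$ is $F^j=A-\sum_kB_kK_k^j$. The window is exciting exactly when its initial state $x$ is *cyclic* for $F^j$, meaning that $x,F^jx,\dots,(F^j)^{n-1}x$ span $\mathbb R^n$. In that case

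$$F^j=\Big(\int\dot xx^\top dt\Big)\Big(\int xx^\top dt\Big)^{-1}.$$

Every agent can then recover all gains. If $N=2$, it subtracts its own contribution and uses the full column rank of its peer's input matrix. If $p=Nm$, it applies a left inverse of $B$ to $A-F^j$.

**Definition 2.** Let $F=A_k(L)-B_kK$ be Hurwitz, and let $\vartheta=(Q,R)$ be a symmetric pair. The *residual* is

$$\rho_k(\vartheta;L,K)=RK-B_k^\top X,\qquad\text{where}\quad F^\top X+XF+Q+K^\top RK=0.\tag{3}$$

For a record $(L_k^j,K_k^j)$, the matrix $F$ is the closed loop that agent $k$ expected. It is Hurwitz even if $F^j$ is not. The residual has three properties.

- **(R1)** It is linear in $\vartheta$.
- **(R2)** If $R\succ0$, it vanishes exactly when $K$ is the gain of the stabilizing solution of (1) with weights $\vartheta$. This follows by substituting $K=R^{-1}B_k^\top X$ in (3).
- **(R3)** It vanishes on $\mathcal D$ for all $L$ and $K$. Indeed $\Delta F=\Delta A$, so $X=-\Delta$.

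An *equilibrium of an estimate* $(\vartheta_1,\dots,\vartheta_N)$ is a stabilizing $K$ with $\rho_k(\vartheta_k;K_{-k},K_k)=0$ for all $k$. For positive definite weights this is the notion of Section 3. We allow indefinite estimates.

**Online Cost Parameter Learning.** The history stack $\mathcal H_k$ is a list of records $(L,K)$ of agent $k$. It defines the convex loss

$$\mathcal L_k(\vartheta)=\Big(\sum_{(L,K)\in\mathcal H_k}\|\rho_k(\vartheta;L,K)\|_F^2\Big)^{1/2},\qquad\vartheta\in\Theta_k ,$$

which vanishes on $[\theta_k]$. For a learning rate $\alpha\in(0,\infty)$, the update is the implicit gradient step

$$\hat\theta_k^{j}=\arg\min_{\vartheta\in\Theta_k}\Big\{\mathcal L_k(\vartheta)+\frac1{2\alpha}\|\vartheta-\hat\theta_k^{j-1}\|^2\Big\}.\tag{4}$$

For $\alpha=\infty$, it is the orthogonal projection onto the zero set of $\mathcal L_k$.

> **Algorithm 1: SE-PACE, as run by each agent**
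>
> **Initialize** common estimates $\hat\theta_k^0\in\Theta_k$, a common stabilizing $\hat K^1$, and empty stacks.
>
> **For** $j=1,2,\dots$:
>
> 1. **Act.** Apply (2) during window $j$.
> 2. **Observe.** If the window is exciting, recover all gains $K_k^j$.
> 3. **Record.** For each $k$, add a recovered $(L_k^j,K_k^j)$ to $\mathcal H_k$ if this shrinks the zero set of $\mathcal L_k$.
> 4. **Update parameters.** Compute (4) for every $k$.
> 5. **Predict.** If $\hat K^j$ is an equilibrium of $\hat\theta^j$, or if $\hat\theta^j$ has no equilibrium, set $\hat K^{j+1}=\hat K^j$. Otherwise let $\hat K^{j+1}$ be an equilibrium of $\hat\theta^j$.

Step 5 is *due* when $j\ge N$ and all losses vanish at the current estimates. At other times it may be skipped, leaving $\hat K^{j+1}=\hat K^j$. The *cautious schedule* skips it whenever it is not due. Skipping and equilibrium selection follow any common Borel measurable rules.

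**Remark 1.** All agents recover the same records, so their estimates and predictions stay identical. Only Step 1 requires private weights. As in PACE, Step 5 presupposes a solver for the coupled Riccati equations.

**Remark 2.** An exciting window can also be processed from $n+1$ state samples with spacing $s<\pi/\|F^j\|$. Then $sF^j$ is the principal logarithm of $e^{sF^j}$ and is a polynomial in it. The initial state is therefore cyclic for $e^{sF^j}$, and the samples determine $F^j$.

**Theorem 1.** *Assume (A1)–(A3). Fix any $x_0\neq0$, $h>0$, $\alpha\in(0,\infty]$, initial estimates $\hat\theta_k^0\in\Theta_k$ and stabilizing $\hat K^1$. With probability one, Algorithm 1 is well defined and the following hold.*

*(a) Windows $1,\dots,N$ are exciting. From the end of window $N$ on, the stacks are fixed and the zero set of $\mathcal L_k$ is exactly $[\theta_k]$.*

*(b) The error $\|\hat\theta_k^j-\theta_k\|$ is nonincreasing in $j$. Let $\theta_k^\infty$ be the point of $[\theta_k]$ nearest to $\hat\theta_k^0$. There is $\sigma>0$, determined by the final stacks, such that $\hat\theta_k^j=\theta_k^\infty$ for all $k$ and all*

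$$j\ge j_*:=N+\Big\lfloor\frac{\max_k\|\hat\theta_k^0-\theta_k^\infty\|}{\alpha\sigma}\Big\rfloor .$$

*In particular, $j_*=N$ when $\alpha=\infty$.*

*(c) If the true game has an equilibrium, the agents play one fixed equilibrium $K^*$ exactly for all $t\ge j_*h$. For some $\kappa,\lambda>0$, the closed-loop transition matrix satisfies $\|\Phi(t,s)\|\le\kappa e^{-\lambda(t-s)}$ for all $t\ge s\ge0$.*

*(d) Suppose in addition that the initial policies are admissible, meaning that $F^0=A-\sum_kB_k\beta_k(\hat K^1_{-k})$ is Hurwitz. Use the cautious schedule and perturbations of norm at most $\varepsilon_0$, where $\varepsilon_0>0$ depends only on the game and $\hat K^1$. Then every $F^j$ is Hurwitz, and $\kappa,\lambda$ depend only on $F^0$ and $A-BK^*$.*

*Proof.* See Appendix A.

If excitation is assumed, as in the original theorem, the equilibrium can be reached without any perturbation.

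**Theorem 2.** *Assume (A1)–(A3), set all perturbations to zero, and let $R=R_k$ throughout $\Theta_k$. Suppose that every window is exciting and that the estimate has an equilibrium whenever Step 5 is due. Then, for every initialization and every $\alpha\in(0,\infty]$, the estimates are eventually constant. The agents play an exact equilibrium of the true game from some finite time on, and the closed loop is exponentially stable.*

*Proof.* See Appendix A.

Appendix B gives the lower bound on the number of windows and bounds the effect of errors in the recorded gains.

## 5. Examples

### Example 1: Excitation Does Not Identify the Weights

Take two agents with

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B_1=B_2=e_2,\qquad Q_k=I,\qquad R_k=1 .$$

The gains $K_1=K_2=(b,c)$, with $b=1/\sqrt3$ and $c=\sqrt{(1+2b)/3}$, form an equilibrium. Start PACE at this equilibrium with

$$\hat Q_k=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}=Q_k+A^\top\Delta+\Delta A,\qquad \Delta=\tfrac12e_1e_1^\top .$$

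The initial policies are admissible, and every window is exciting when $x_0=e_1$. Since $\Delta B=0$, the predicted and actual inputs agree at every state. The trajectory loss of PACE and its gradient therefore vanish, and the estimates stay wrong for every learning rate. Further excitation would not change this.

Thus Theorem 1 of Soltanian and Zhang (2025a) does not hold as stated for general symmetric weights. If the weights in this example are known to be diagonal, then $[\theta_k]=\{\theta_k\}$, and our Theorem 1 recovers them exactly.

### Example 2: The Perturbation and Positivity Are Needed

Take $A=0$, $B_k=R_k=I_2$, $Q_k=\operatorname{diag}(3,8)$ and $x_0=e_1$, with two agents. The estimates $\hat Q_k=3I$ have the equilibrium $\hat K_k=I$. The true best response to $I$ is $\operatorname{diag}(1,2)$.

Without perturbation the state stays on the first axis, where the predictions are exact. Neither PACE nor Algorithm 1 ever changes them. Yet the played gains are not an equilibrium, because the best response to the gain $2$ in the second coordinate is $2\sqrt3-2$. With arbitrarily small perturbations and $\alpha=\infty$, Theorem 1 gives the true weights and an exact equilibrium after two windows.

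Positivity of $Q_k$ cannot simply be replaced by detectability. If $A=-I_2$, $B_k=I_2$ and $Q_k=0$, the best response to every small prediction is zero, and no window is exciting.

## 6. Conclusion and Future Works

Under (A1)–(A3) and exact observation, slightly perturbed predictions let best-responding agents learn each other's costs from $N$ windows, up to an unavoidable equivalence. The agents then reach an exact equilibrium in finite time whenever one exists.

The number $\sigma$ can be small for small perturbations, and we give no uniform lower bound on it. The agents are assumed to follow the algorithm, so strategic misrepresentation is not addressed. Persistent noise, unequal input dimensions, and shared channels among three or more agents are left open.

## Appendix A: Proofs of Theorems 1 and 2

We use the fact that a real analytic function on a connected open set either vanishes identically or has a Lebesgue null zero set (Mityagin, 2020). The first lemma is a version of the lemma of Heymann (1968) with a symmetry constraint on the feedback.

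**Lemma A.1 (Symmetric Feedback).** *Let $S=\sum_kS_k$ and $x\ne0$. There is a symmetric $P$ such that $x$ is cyclic for $A-SP$.*

*Proof.* Choose a symmetric $P$ that maximizes the dimension $d$ of $V=\operatorname{span}\{F^ix:i\ge0\}$, where $F=A-SP$. The vectors $v_i=F^{i-1}x$, $1\le i\le d$, form a basis of $V$. Suppose $d<n$.

Since $\operatorname{Im}S=\operatorname{Im}B$, the pair $(F,S)$ is controllable. The proper invariant subspace $V$ therefore does not contain $\operatorname{Im}S$, so some $w\in V^\perp$ has $Sw\neq0$. Because $S\succeq0$, we have $w^\top Sw>0$, and hence $Sw\notin V$.

Let $U=\operatorname{span}(v_1,\dots,v_{d-1})$. Each of the conditions $Sc\in V$ and $c^\top v_d=0$ defines a proper subspace of $U^\perp$. Choose $c\in U^\perp$ outside both, and put $F'=A-S(P+cc^\top)$. Then $F'v_i=v_{i+1}$ for $i<d$, while

$$F'v_d=Fv_d-(c^\top v_d)Sc\notin V.$$

This contradicts the maximality of $d$. ∎

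**Lemma A.2 (Domain of the Best Response).** *The set $\Omega_k$ is open and connected, and its complement is Lebesgue null.*

*Proof.* The stabilizing gains of $(A,B)$ form an open set. By Lyapunov's theorem, it is the image of the convex set

$$\{(X,Y):X\succ0,\ AX+XA^\top-BY-Y^\top B^\top\prec0\}$$

under $(X,Y)\mapsto YX^{-1}$, so it is connected. The set $\Omega_k$ is its image under $K\mapsto K_{-k}$, and is therefore open and connected.

Apply Lemma A.1 to a column of $B_k$, and let $L$ have the blocks $R_i^{-1}B_i^\top P$, $i\ne k$. Then $(A_k(L),B_k)$ is controllable. The predictions for which controllability fails thus lie in the zero set of a nonzero polynomial. ∎

All best responses of agent $k$ lie in the linear space

$$\mathcal K_k=\{R_k^{-1}B_k^\top P:\ P=P^\top\}.$$

The next lemma shows that they satisfy no further polynomial relation. Its proof uses the reduction to a sliding surface familiar from sliding mode control (Utkin, 1992).

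**Lemma A.3 (Richness of Best Responses).** *Let $k_1,\dots,k_s$ be agents, with repetitions allowed. Let $f$ be a nonzero polynomial on $\mathcal K_{k_1}\times\dots\times\mathcal K_{k_s}$. Then*

$$f\big(\beta_{k_1}(L_1),\dots,\beta_{k_s}(L_s)\big)\neq0$$

*for almost every $(L_1,\dots,L_s)\in\Omega_{k_1}\times\dots\times\Omega_{k_s}$.*

*Proof.* By analyticity and Lemma A.2, it suffices to show that the composition is not identically zero. Treating one argument at a time reduces this to $s=1$. Write $k=k_1$.

Let the columns of $E\in\mathbb R^{n\times q}$ be a basis of $\operatorname{Im}B_{-k}$. By (A1), $q\ge m$. Choose $C\in\mathbb R^{(n-q)\times n}$ and $T_0\in\mathbb R^{n\times(n-q)}$ with $CE=0$ and $CT_0=I$. If $q=n$, the matrices $C$, $T$ and $\Pi$ below are empty and the conditions on them are void.

*Step 1: an open family of stabilizable reduced systems.* The pair $(CAT_0,[CAE,\ CB_k])$ is controllable. To see this, suppose

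$$\omega^*CAT_0=\mu\omega^*,\qquad\omega^*CAE=0,\qquad\omega^*CB_k=0.$$

Put $w^*=\omega^*C$. Since $[T_0,E]$ is invertible, $w^*A=\mu w^*$. Also $w^*B=0$. The Hautus test for $(A,B)$ gives $w=0$, so $\omega=0$. Consequently, $(CA(T_0+EG),CB_k)$ is stabilizable for some matrix $G$.

For $Z\in\mathbb R^{n\times q}$ with $Z^\top E$ invertible, put

$$T_Z=T_0-E(Z^\top E)^{-1}Z^\top T_0 .$$

Then $CT_Z=I$ and $\operatorname{Im}T_Z=\ker Z^\top$. We obtain $T_Z=T_0+EG$ by choosing $Z$ with $Z^\top[T_0+EG,\ E]=[0,\ I]$. Hence the set $\mathcal Z$ of such matrices $Z$ for which $(CAT_Z,CB_k)$ is stabilizable is nonempty and open.

*Step 2: rays of Riccati solutions.* Fix $Z\in\mathcal Z$ and write $T=T_Z$. Since $T^\top Q_kT\succ0$, there is $\Pi\succ0$ with

$$(CAT)^\top\Pi+\Pi\,CAT-\Pi\,CS_kC^\top\Pi+T^\top Q_kT=0.\tag{5}$$

For $t>0$ define

$$P=C^\top\Pi C+tZZ^\top,\qquad W=A^\top P+PA-PS_kP+Q_k .$$

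Then $P\succ0$, because $\ker C\cap\ker Z^\top=\{0\}$. Moreover $PT=C^\top\Pi$, so (5) says that $T^\top WT=0$.

The matrix $Y=PE=tZ(Z^\top E)$ has $\ker Y^\top=\operatorname{Im}T$. Let $\pi$ be the orthogonal projection onto $\operatorname{Im}Y$. Then $(I-\pi)W(I-\pi)=0$, and therefore

$$W=\pi W(I-\tfrac12\pi)+(I-\tfrac12\pi)W\pi=YH+H^\top Y^\top$$

for some $H$. Choose $L$ with $B_{-k}L=EH$. Then $P$ solves (1) for this $L$. Since $P\succ0$ and $Q_k\succ0$, Lyapunov's theorem shows that $A_k(L)-S_kP$ is Hurwitz. Thus $L\in\Omega_k$ and $P=P_k(L)$.

*Step 3: the leading form.* Suppose that $f\circ\beta_k$ vanishes identically. By Step 2,

$$f\big(R_k^{-1}B_k^\top(C^\top\Pi C+tZZ^\top)\big)=0\qquad\text{for all }t>0,$$

where $\Pi$ depends on $Z$ but not on $t$. The highest-degree homogeneous part $g\neq0$ of $f$ therefore vanishes at $R_k^{-1}B_k^\top ZZ^\top$ for all $Z\in\mathcal Z$. As $\mathcal Z$ is nonempty and open, this holds for all $Z\in\mathbb R^{n\times q}$.

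Given any $P\succ0$, take $Z=[\,PB_k(B_k^\top PB_k)^{-1/2},\ 0\,]$, which is possible because $q\ge m$. Then $B_k^\top ZZ^\top=B_k^\top P$. So $g$ vanishes on $\{R_k^{-1}B_k^\top P:P\succ0\}$, a nonempty open subset of $\mathcal K_k$. This contradicts $g\ne0$. ∎

**Lemma A.4 (Self-Excitation).** *For each $x\ne0$ and almost every $(L_1,\dots,L_N)\in\Omega_1\times\dots\times\Omega_N$, the vector $x$ is cyclic for $A-\sum_kB_k\beta_k(L_k)$.*

*Proof.* On $\mathcal K_1\times\dots\times\mathcal K_N$, consider the polynomial

$$f(K_1,\dots,K_N)=\det[x,Fx,\dots,F^{n-1}x],\qquad F=A-\sum_kB_kK_k .$$

It is nonzero at $K_k=R_k^{-1}B_k^\top P$, with $P$ from Lemma A.1. Apply Lemma A.3. ∎

**Lemma A.5 (Identification).** *For almost every $(L^1,\dots,L^N)\in\Omega_k^N$, the symmetric pairs $\vartheta$ that satisfy*

$$\rho_k(\vartheta;L^j,\beta_k(L^j))=0,\qquad j=1,\dots,N,\tag{6}$$

*are exactly the elements of $\mathbb R\theta_k+\mathcal D$.*

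*Proof.* These elements satisfy (6) by (R1)–(R3). We prove the converse in three steps.

*Step 1: the control weight.* Let $\vartheta=(Q,R)$ satisfy (6), and put

$$K^j=\beta_k(L^j),\qquad H^j=R_k^{1/2}K^jB_kR_k^{-1/2},\qquad\tilde R=R_k^{-1/2}RR_k^{-1/2}.$$

The linear map $K\mapsto R_k^{1/2}KB_kR_k^{-1/2}$ sends $\mathcal K_k$ onto the symmetric $m\times m$ matrices. By (3) and (6), each $RK^jB_k$ is symmetric. Hence $\tilde RH^j$ is symmetric, and $\tilde R$ commutes with $H^j$.

Only scalar matrices commute with both $\operatorname{diag}(1,\dots,m)$ and the all-ones matrix. So, for $m\ge2$, the Gram determinant of the map

$$X\mapsto(XH^1-H^1X,\ XH^2-H^2X)$$

on traceless symmetric matrices is a nonzero polynomial in $(K^1,K^2)$. By Lemma A.3, it is nonzero for almost every $(L^1,L^2)$. Then $R=cR_k$ for some scalar $c$, which is automatic when $m=1$. After subtracting $c\theta_k$, it remains to consider $\vartheta=(D,0)$.

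*Step 2: one identifying tuple.* If the residual of $(D,0)$ vanishes at $(L,\beta_k(L))$, then (3) gives a symmetric $X$ with

$$XB_k=0,\qquad A_k(L)^\top X+XA_k(L)+D=0.\tag{7}$$

Fix $L\in\Omega_k$, and write $A_L=A_k(L)$, $P=P_k(L)$ and $G=B_k^\top P$. For each $i\ne k$, obtain $L^{(i)}$ by adding $\tau G$ to the block of $L$ that belongs to agent $i$. Take $\tau\neq0$ so small that all $L^{(i)}$ lie in $\Omega_k$. We claim that the $N$ predictions $L$ and $L^{(i)}$, $i\ne k$, force $(D,0)\in\mathcal D$.

Let $X$ and $X_i$ solve (7) for $L$ and $L^{(i)}$ respectively, and put $Y=X-X_i$. Since $A_k(L^{(i)})=A_L-\tau B_iG$, subtraction gives

$$YB_k=0,\qquad A_L^\top Y+YA_L=-\tau\big(X_iB_iG+G^\top B_i^\top X_i\big).\tag{8}$$

Let $V=\ker G$. Since $GB_k\succ0$, we have $\mathbb R^n=V\oplus\operatorname{Im}B_k$. Define $\Gamma:V\to V$ as $A_L$ followed by the projection onto $V$ along $\operatorname{Im}B_k$. For $z\in V$ we have $z^\top PB_k=0$, so (1) yields

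$$2z^\top P\,\Gamma z=2z^\top PA_Lz=-z^\top Q_kz .$$

Thus $\Gamma$ is Hurwitz. By (8), every $z\in V$ also satisfies

$$z^\top Y\Gamma z=z^\top YA_Lz=0 .$$

The form $z^\top Yz$ is therefore constant along the solutions of $\dot z=\Gamma z$. These solutions tend to zero, so the form vanishes on $V$. Together with $YB_k=0$, this gives $Y=0$.

Now (8) reads $XB_iG+G^\top B_i^\top X=0$. Multiplying on the right by $B_k$ gives $XB_i(GB_k)=0$, so $XB_i=0$. This holds for every $i\neq k$, and hence $XB=0$. Then (7) gives $D=-(A^\top X+XA)$, which proves the claim.

*Step 3: almost every tuple.* Fix a linear complement of $\mathcal D$ in the space of pairs $(D,0)$. Restrict to it the linear map given by the $N$ residuals in (6). The Gram determinant of this restriction is analytic on the connected set $\Omega_k^N$. By Step 2, it is nonzero at one point, and therefore almost everywhere. Together with Step 1, this proves the lemma. ∎

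**Lemma A.6 (Implicit Step).** *Let $M\neq0$ be a linear map on a Euclidean space, with smallest positive singular value $\sigma$. Let $e^+$ minimize $v\mapsto\|Mv\|+\frac1{2\alpha}\|v-e\|^2$. Then $e^+-e\perp\ker M$ and*

$$\operatorname{dist}(e^+,\ker M)\le\max\{0,\ \operatorname{dist}(e,\ker M)-\alpha\sigma\}.$$

*The same holds for $\alpha=\infty$ when $e^+$ is the projection of $e$ onto $\ker M$.*

*Proof.* The minimization splits over $\ker M$ and its orthogonal complement, and it leaves the kernel component unchanged. Let $y$ and $y^+$ be the other components of $e$ and $e^+$. If $y^+\ne0$, stationarity gives

$$y=y^++\alpha\,\frac{M^\top My^+}{\|My^+\|}.$$

The inner product with $y^+/\|y^+\|$ yields $\|y\|\ge\|y^+\|+\alpha\sigma$. The case $\alpha=\infty$ is immediate. ∎

**Proof of Theorem 1.**

*(a)* Fix $j\le N$ and condition on $\Xi^1,\dots,\Xi^{j-1}$. This fixes $\hat K^j$ and the state $x((j-1)h)$. That state is nonzero because transition matrices are invertible. The conditional law of $(L_1^j,\dots,L_N^j)$ has a density. By Lemmas A.2 and A.4, almost surely all best responses are defined and window $j$ is exciting. For $j>N$, the best responses are defined because $\hat K^j$ is stabilizing.

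By Fubini's theorem, the conditional densities also make the joint law of $(L_k^1,\dots,L_k^N)$ absolutely continuous. Lemma A.5 therefore applies almost surely to every agent. A record discarded in Step 3 is implied by the stored ones. So after window $N$ the zero set of $\mathcal L_k$ is $\Theta_k\cap(\mathbb R\theta_k+\mathcal D)$. The normalization $\operatorname{tr}R=m$ makes this set equal to $[\theta_k]$. Every later residual vanishes on $[\theta_k]$, so no further record is stored.

*(b)* At each step, $\mathcal L_k(\vartheta)=\|M(\vartheta-\theta_k)\|$ for a linear map $M$ on $\Theta_k-\theta_k$. Its kernel contains $[\theta_k]-\theta_k$. If $M=0$, the estimate does not move. Otherwise Lemma A.6 applies. In both cases the step is orthogonal to $[\theta_k]$ and does not increase the distance to any point of $[\theta_k]$. This proves monotonicity, and it shows that $\theta_k^\infty$ is the point of $[\theta_k]$ nearest to every iterate.

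For $j\ge N$, the map $M$ is fixed and its kernel is exactly $[\theta_k]-\theta_k$. Let $\sigma$ be the least positive singular value among the agents' final maps, or $1$ if all of them vanish. Then

$$\|\hat\theta_k^j-\theta_k^\infty\|\le\max\{0,\ \|\hat\theta_k^{j-1}-\theta_k^\infty\|-\alpha\sigma\},\qquad j\ge N .$$

The steps $j=N,\dots,j_*$ bring this distance to zero.

*(c)* At the end of window $j_*$, Step 5 is due. By (R1) and (R3), the estimate has the same equilibria as the true game. So $\hat K^{j_*+1}$ is a true equilibrium $K^*$, and it is kept from then on. There is no perturbation for $j>j_*$, so agent $k$ plays $\beta_k(K^*_{-k})=K_k^*$. The closed loop consists of finitely many constant matrices on $[0,j_*h]$, followed by the Hurwitz matrix $A-BK^*$. This gives the bound on $\Phi$.

*(d)* Let $W\succ0$ solve $(F^0)^\top W+WF^0=-2I$. By continuity of the maps $\beta_k$, there is $\varepsilon_0>0$ such that $(F^j)^\top W+WF^j\preceq-I$ whenever the nominal prediction is $\hat K^1$ and the perturbations have norm at most $\varepsilon_0$.

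The cautious schedule keeps $\hat K^1$ until Step 5 is first due. By (a), the estimates then lie in the classes $[\theta_k]$. As in (c), the closed loop is $A-BK^*$ from then on. Thus $x^\top Wx$ gives an exponential bound before this single switch, and a Lyapunov function of $A-BK^*$ gives one after it. The product of the two bounds proves the claim. ∎

**Proof of Theorem 2.** Each stored record lowers the dimension of an affine zero set, so the stacks are eventually fixed. By Lemma A.6, the estimates reach the zero sets after finitely many further windows and stay constant. Step 5 is then due from some window on, so $\hat K$ becomes a fixed equilibrium of the estimate.

Every later window is exciting, and its records are not stored. Hence

$$\rho_k\big(\hat\theta_k;\hat K_{-k},\beta_k(\hat K_{-k})\big)=0=\rho_k\big(\hat\theta_k;\hat K_{-k},\hat K_k\big).$$

The control weight of $\hat\theta_k$ is $R_k\succ0$. By (R2) and uniqueness of the stabilizing solution, $\beta_k(\hat K_{-k})=\hat K_k$ for every $k$. So $\hat K$ is an equilibrium of the true game, and it is the gain played. Stability follows as in Theorem 1(c). ∎

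## Appendix B: History Length and Errors in the Records

**Proposition B.1 (Fewer Windows Do Not Identify the Cost).** *Assume (A1)–(A3), and let $\Theta_k$ be unstructured. Suppose that either*

- *$N=2$ and $(p,m)\ne(1,1)$, or*
- *$N\ge3$ and $n>N(Nm-1)/2$.*

*Then, for any $N-1$ predictions in $\Omega_k$, there are positive definite weights in $\Theta_k\setminus[\theta_k]$, arbitrarily close to $\theta_k$, that give the same best responses to all of them.*

*Proof.* We have

$$\dim\Theta_k=\binom{n+1}2+\binom{m+1}2-1,\qquad\dim\mathcal D\le\binom{n-p+1}2 .$$

Each record imposes at most $nm$ linear equations. Put $d(q)=nq-q(q-1)/2$, which is strictly increasing on $\{0,\dots,n\}$. The dimension of the common zero set of the residuals exceeds that of $[\theta_k]$ by at least

$$d(p)+\binom{m+1}2-1-(N-1)nm .$$

For $N=2$, this equals $d(p)-d(m)+m-1$, which is positive unless $p=m=1$. For $N\geq3$ we have $p=Nm$, so it is at least $nm-p(p-1)/2>0$. Points of the zero set near $\theta_k$ are positive definite, and by (R2) they give the same best responses. ∎

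**Proposition B.2 (Errors in the Recorded Gains).** *Assume (A1)–(A2), and fix $N$ predictions for each agent that satisfy the conclusion of Lemma A.5. Form each loss from these $N$ records, with the gains replaced by matrices within distance $\delta$ of the true best responses. There are $c,\delta_0>0$, depending on the game, the spaces $\Theta_k$ and the predictions, such that the following hold for $\delta\le\delta_0$.*

*(i) Every minimizer $\vartheta_k$ of the loss over $\Theta_k$ satisfies $\operatorname{dist}(\vartheta_k,[\theta_k])\le c\delta$.*

*(ii) If $K$ is an equilibrium of $(\vartheta_1,\dots,\vartheta_N)$, then for every agent and every initial state,*

$$(1-c\delta^2)\,J_k(K)\le\inf_{u_k}J_k(u_k,K_{-k}).$$

*Proof.* Let $M_\delta$ be the linear map that stacks the residuals of agent $k$, and let $M_0$ be its exact version. For small $\delta$, the closed loops in (3) remain Hurwitz and $\|M_\delta-M_0\|=O(\delta)$. Both maps vanish on $\mathcal D$ by (R3). On $\Theta_k-\theta_k$, the kernel of $M_0$ is $[\theta_k]-\theta_k$. Hence, for some $\sigma>0$ and all small $\delta$,

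$$\tfrac\sigma2\operatorname{dist}(\vartheta_k,[\theta_k])\le\|M_\delta(\vartheta_k-\theta_k)\|\le2\|M_\delta\theta_k\|=O(\delta).$$

This proves (i).

For (ii), subtract an element of $\mathcal D$ from each $\vartheta_k$, which changes no equilibrium. We may then assume $\|\vartheta_k-\theta_k\|=O(\delta)$. Consider the affine space of square-integrable pairs $(x,u_k)$ that agent $k$ can generate against $K_{-k}$ from the given initial state.

Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle'$ be the integral inner products defined by $\theta_k$ and $\vartheta_k$, and let $\|\cdot\|$ be the norm of the first. Then $|\langle a,b\rangle-\langle a,b\rangle'|\le\eta\|a\|\|b\|$ with $\eta=O(\delta)$. Let $z^*$ and $z$ be the respective minimum-norm points of the affine space, so that $z$ is the trajectory under $K$. Put $e=z-z^*$. Optimality gives $\langle z^*,e\rangle=\langle z,e\rangle'=0$. Therefore

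$$\|e\|^2=\langle z,e\rangle-\langle z,e\rangle'\le\eta\|z\|\|e\|,$$

and $\|z^*\|^2=\|z\|^2-\|e\|^2\ge(1-\eta^2)\|z\|^2$. ∎

## References

- T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*. SIAM, 1998.
- H. Cao, S. N. Cohen and L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- D. Chu, X. Gao and Y. Zhang. Learning under opponent unawareness in linear-quadratic stochastic games. arXiv:2608.08268, 2026.
- M. K. S. Faradonbeh, A. Tewari and G. Michailidis. On adaptive linear–quadratic regulators. *Automatica*, 117, 2020.
- M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50, 1991.
- M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13, 1968.
- J. Inga, E. Bischoff, T. L. Molloy, M. Flad and S. Hohmann. Solution sets for inverse non-cooperative linear-quadratic differential games. *IEEE Control Systems Letters*, 3, 2019.
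- R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86, 1964.
- P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
- C. Liu, W. Zhang and M. Tomizuka. Who to blame? Learning and control strategies with information asymmetry. *American Control Conference*, 2016.
- E. Mazumdar, L. J. Ratliff, M. I. Jordan and S. S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. *AAMAS*, 2020.
- B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.
- B. Nortmann, A. Monti, M. Sassano and T. Mylvaganam. Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms. *IEEE Transactions on Automatic Control*, 69, 2024.
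- S. Y. Soltanian and W. Zhang. PACE: A framework for learning and control in linear incomplete-information differential games. *L4DC*, PMLR 283:1419–1433, 2025a.
- S. Y. Soltanian and W. Zhang. Peer-aware cost estimation in nonlinear general-sum dynamic games for mutual learning and intent inference. arXiv:2504.17129, 2025b.
- F. Thömmes, L. Günther, K. Handwerker, B. Varga and S. Hohmann. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251, 2026.
- J. Town, Z. Morrison and R. Kamalapurkar. Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning. arXiv:2210.16299, 2022.
- V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.
- H. Zhang and A. Ringh. Inverse optimal control for averaged cost per stage linear quadratic regulators. arXiv:2305.15332, 2023.
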